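# How Large Must a Demonstration Pool Be to Certify In-context Learning? A Sharp Law for Weighted Prompts under Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2024) give a sufficient condition for in-context demonstrations to lower the test loss. It uses the pre-training Hessian only through its condition number $\kappa$. We determine how large the demonstration pool must be before any condition of this kind can accept a prompt for most queries.

We work in their first-order model of linear attention, with injective key and value matrices and with queries uniform on the unit sphere $S^n$. A prompt consists of at most $k$ demonstrations with nonnegative weights. For fixed $n$, $k$ and attention matrices, the necessary and sufficient pool size is
$$\Theta\big(\kappa^{\frac{n}{4(1-p)}}\big),\qquad p=\binom nk\Big/\binom{2n}k,$$
with $p=0$ for $k>n$. Their condition needs $\Omega(\kappa^n)$.

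A uniformly random pool attains the optimum when demonstrations are chosen jointly. On such a pool, for $k\le n+1$, every bounded shortlist formed from individual scores needs $\Omega(\kappa^{n/2-(k-1)/4})$. The proof also gives the sharp rate for approximating a sphere by inscribed $k$-vertex simplices on a common vertex set.

## 1 Introduction

A worked example in the prompt can help a language model solve a problem, and it can also mislead the model. Liu et al. (2024) analyze this by treating linear attention as training on the demonstrations. They prove that a prompt helps, to first order, if its demonstrations are sufficiently similar to the query and sufficiently stable. Their method, LMS3, ranks demonstrations one at a time and answers zero-shot when none is close enough.

Such a guarantee is useful only if the pool contains a prompt that meets it. One could sharpen the inequality, reweight the demonstrations, select them jointly, or design the pool. This leads to our question: *after all these improvements, how large must the pool still be?*

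We answer it in the same model, for injective key and value matrices, uniform unit queries, and certificates that know only a bound $\kappa$ on the Hessian's condition number. Two facts drive the answer. 1) Keys and values are linear in the same representation, so the first-order errors of different demonstrations can cancel, while their second-order errors add up. 2) A distant demonstration must therefore have small weight, but there are many more distant demonstrations to choose from. An optimal prompt uses a different distance scale for each demonstration.

Our contributions, under these assumptions, are as follows:

- We prove a lower bound on the size of every pool, for weighted and unweighted prompts (Theorem 1).
- We give a selection method that matches it with weighted prompts (Theorem 2). In geometric terms, the best error with which $k$-point convex combinations of $M$ points of $S^n$ approximate all of $S^n$ is $\Theta(M^{-2(1-p)/n})$, for fixed $n$ and $k$.
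- We find the exact exponents of independent selection with bounded shortlists on uniformly random pools (Theorem 3). In dimension $d=n+1$, joint selection comes within $1/2$ of the limiting exponent $n/4$ using $\lceil\log_2d\rceil$ demonstrations. Independent selection needs $d-2$.

## 2 Related Work

**In-context Learning.** The model of Liu et al. (2024) combines the gradient interpretation of attention (Dai et al. 2023) with influence functions (Koh and Liang 2017). Tong, Zeng and Zhang (2026) bound the in-context loss through Lipschitz constants along paths of prompts. Both analyses concern a given prompt, whereas we ask when a pool contains a suitable one.

Joint selection has been studied empirically (Ye et al. 2023; Gupta, Gardner and Singh 2023). The closest method to ours is that of Li, Chaudhary and Bhaskara (2026), who retrieve against a residual in the manner of matching pursuit (Mallat and Zhang 1993). We also use this idea, with prescribed distances that keep the weights positive and the second-order error small. Yang et al. (2023) reweight demonstrations inside attention.

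**Approximation of Convex Bodies.** The two extreme cases of our geometric problem are classical. For $k=1$, the error $M^{-1/n}$ is the covering radius. For $k\ge n+1$, the error $M^{-2/n}$ is the rate of polytope approximation (Dudley 1974; Bronshtein and Ivanov 1975); see Gorodzha, Hoehner and Kur (2026) for recent high-dimensional results. Dual quantization also reaches second-order accuracy with $n+1$ points (Pagès and Wilbertz 2010).

Approximate Carathéodory theorems, from Maurey's lemma to Tinarrage (2026), shorten a convex combination to $k$ terms. Applied to neighboring points, they improve the constant in $M^{-1/n}$ but not the exponent. Counting tuples of nearby codewords is familiar from multiple-description quantization (Vaishampayan, Sloane and Servetto 2001). We know of no earlier determination of the rate for $2\le k\le n$.

## 3 Theoretical Analysis

**Notations.** Let $d=n+1\ge2$. We use Euclidean norms for vectors and Frobenius norms and inner products for matrices. Assume that $W_K\in\mathbb R^{d\times d}$ and $W_V\in\mathbb R^{d'\times d}$ are injective. Put $T=W_VW_K^{-1}/\sqrt d$, and let $\chi$ be the ratio of its largest to its smallest singular value.

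In the model of Liu et al., a demonstration with representation $\mathbf h$ is a training sample for the map $z\mapsto Wz$. Its input is the *key* $z=W_K\mathbf h$, and its gradient at the pre-trained parameter $W_0$ is $Tzz^\top$. The query is a unit vector $q$ with gradient $G=uq^\top$. We take $u=Tq$, the value that the same formula assigns to the key $q$. Theorem 1 holds for arbitrary $u$.

A *prompt* consists of at most $k$ keys $z_i$ from the pool, with weights $\eta_i\ge0$ that may depend on $q$. Adding their losses to the pre-training objective with coefficients $\epsilon\eta_i$ changes the test loss, to first order, by $-\epsilon L_1$, where
$$L_1=\langle G,H^{-1}(TA)\rangle,\qquad A=\sum_i\eta_iz_iz_i^\top. \tag{1}$$
Here $H$ is the *pre-training Hessian*. It is the positive definite Hessian of an average of smooth convex per-sample losses that is minimized at $W_0$. Liu et al. use $\eta_i=1$. Since weights absorb lengths, we may take all keys to be unit vectors.

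A prompt is **certified** if $L_1>0$ for every pre-training Hessian of condition number at most $\kappa$. A pool **serves** $q$ if it contains a certified prompt for $q$. A valid sufficient condition that knows only this bound on $H$ can accept only certified prompts, however it uses the pool and the query.

Let $\nu$ be the uniform probability measure on $S^n$, and define
$$\beta=\frac{n}{2(1-p)},\qquad p=\begin{cases}\binom nk\big/\binom{2n}k,&k\le n,\\[2pt]0,&k>n.\end{cases}$$
Since $p\le2^{-k}$, we have $n/2\le\beta\le n$.

**Reduction to Convex Combinations.** A set $D\subset S^n$ **$\delta$-covers** $q$ if some convex combination $\sum_i\lambda_iv_i$ of at most $k$ points of $D$ lies within $\delta$ of $q$. Every such combination satisfies
$$\sum_i\lambda_i|v_i-q|^2=2\Big\langle q,\;q-\sum_i\lambda_iv_i\Big\rangle\le2\delta. \tag{2}$$
The scale $\kappa^{-1/2}$ in the next lemma is familiar from the Kantorovich inequality. We also need the bad Hessians to come from actual training sets.

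**Lemma 1.** *Let $D$ be a pool of unit keys.*

*(a) If $D$ $\delta$-covers $q$ with $\delta<1/(4\chi\sqrt\kappa)$, then the convex coefficients, used as weights, give a certified prompt.*

*(b) Let $\kappa\ge64\chi^2$ and let $u$ be arbitrary. Change the signs of the keys of a certified prompt so that $\langle v_i,q\rangle\ge0$. These points $\delta$-cover $q$ with $\delta=16\chi\sqrt{\min\{k,d\}/\kappa}$.*

*Proof.* (a) With $m=\sum_i\lambda_iv_i-q$,
$$A-qq^\top=mq^\top+qm^\top+\sum_i\lambda_i(v_i-q)(v_i-q)^\top .$$
By (2), this has norm at most $4\delta$. Hence $E=TA-G$ satisfies $\|E\|<\|G\|/\sqrt\kappa$. In the norm $\|X\|_*^2=\langle X,H^{-1}X\rangle$ we get $\|E\|_*<\|G\|_*$. Thus $L_1\ge\|G\|_*(\|G\|_*-\|E\|_*)>0$.

(b) Certification forces $u\ne0$, so normalize $|u|=1$. Write $[Y]$ for the operator $X\mapsto\langle Y,X\rangle Y$. The operator $[yx^\top]$ is the Hessian of the squared loss $\frac12(y^\top Wx-y^\top W_0x)^2$. Hence every positive definite sum of such operators is a pre-training Hessian. The identity is one of them, so $a:=u^\top TAq>0$.

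Put $\Pi=I-qq^\top$ and split
$$TA\Pi=E_1+E_2,\qquad E_1=uu^\top TA\Pi .$$
Take a nonzero $E\in\{E_1,E_2\}$ with singular value decomposition $\sum_js_je_jf_j^\top$. All $f_j$ are orthogonal to $q$. For $E_1$ there is one term, with $e_1=u$. For $E_2$, all $e_j$ are orthogonal to $u$. Define
$$t_j=\sqrt{\kappa-2}\,\frac{s_j}{\|E\|},\qquad Y_j=t_jG+e_jf_j^\top,\qquad Z_j=uf_j^\top+e_jq^\top.$$
For $E_1$ let $H=I+[Y_1]$, where $Y_1$ has rank one. For $E_2$ let
$$H=I+\sum_j\big([Y_j]+t_j[Z_j]\big)=I+\frac12\sum_{j,\pm}\big[(\sqrt{t_j}\,u\pm e_j)(\sqrt{t_j}\,q\pm f_j)^\top\big].$$
Both are pre-training Hessians.

The Gram matrix of the $Y_j$ is $I+tt^\top$, whose top eigenvalue is $\kappa-1$. In the second case, the $Z_j$ are orthogonal to each other and to every $Y_l$, and $t_j\|Z_j\|^2=2t_j\le\kappa-1$. Therefore $I\preceq H\preceq\kappa I$ in both cases.

For $X=G-\frac12\sum_jt_je_jf_j^\top$ we have $\langle Y_j,X\rangle=t_j/2$, and in the second case $\langle Z_j,X\rangle=0$. So $HX=\frac\kappa2G$, and
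$$0<L_1=\frac2\kappa\Big(a-\frac12\sqrt{\kappa-2}\,\|E\|\Big).$$
Applying this to both parts gives $\|TA\Pi\|\le4a/\sqrt\kappa\le4|TAq|/\sqrt\kappa$. Consequently
$$\|A\Pi\|\le\frac{4\chi}{\sqrt\kappa}|Aq|\le\frac{4\chi}{\sqrt\kappa}\big(q^\top Aq+\|A\Pi\|\big). \tag{3}$$
Since $Aq\neq0$, we can rescale so that $q^\top Aq=1$. Then $\|A\Pi\|\le\varepsilon:=8\chi/\sqrt\kappa$.

Now $Aq=\sum_i\eta_i\langle v_i,q\rangle v_i$ lies within $\varepsilon$ of $q$. Its coefficients are nonnegative, and their sum $S$ satisfies
$$1\le S\le\operatorname{tr}A=1+\operatorname{tr}(\Pi A\Pi)\le1+\sqrt{\min\{k,d\}}\,\varepsilon.$$
The convex combination $Aq/S$ has norm at most $1$, so it lies within $S-1$ of $Aq$. This proves (b). $\square$

**Two Measure Estimates.** A cap of radius $r\le1$ lies on the boundary of a convex subset of a ball of radius $r$. Monotonicity of surface area gives
$$\nu\{q:|q-v|\le r\}\le r^n\qquad(v\in S^n), \tag{4}$$
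which is trivial for $r>1$. A ball of radius $r$ with any center therefore has measure at most $(2r)^n$.

Next let $\mathcal P$ be a possibly degenerate parallelotope generated by $l<k$ segments of lengths $s_i$. Subdividing each segment at spacing $\rho$ gives
$$\nu\{q:\operatorname{dist}(q,\mathcal P)\le\rho\}\le(2k\rho)^n\prod_{i=1}^l(1+s_i/\rho). \tag{5}$$

**The Distance Scales.** Suppose $k\le n$, and put $P_j=\frac12\binom{2n}j/\binom nj$ for $0\le j\le k$. Then $P_0=1/2$, $P_1=1$, and
$$(n-j)P_{j+1}=(2n-j)P_j\qquad(0\le j<k).$$
By induction,
$$(n-j+1)P_j=n+(n-1)\sum_{i=1}^{j-1}P_i\qquad(1\le j\le k).$$
For $0<\tau\le1$ define
$$g=\tau^{-1/(2P_k-1)},\qquad\sigma=\sqrt{\tau/g},\qquad R_j=\sigma g^{P_j},\qquad\omega_j=R_j^2/R_{j+1}.$$
Thus $\sigma^n=\tau^\beta$ and $\sqrt\tau=R_0\le R_1\le\dots\le R_k=1$. Substituting $\tau=g\sigma^2$, the two identities for $P_j$ become
$$R_j^{\,j}\,\omega_j^{\,n-j}=\sigma^n\qquad(0\le j<k), \tag{6}$$
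$$\sigma^{-n}\Big(\frac\tau{R_j}\Big)^{n-j+1}\prod_{i=1}^{j-1}\big(\tau\sigma^{-n}R_i^{n-1}\big)=1\qquad(1\le j\le k). \tag{7}$$

**Theorem 1.** *There are constants $b,c>0$, depending only on $\min\{k,d\}$, with the following properties.*

*(a) A set of at most $(b\delta)^{-\beta}$ points of $S^n$ $\delta$-covers a set of measure at most $4^{-n}$.*

*(b) In the model above, a pool of at most $(c\sqrt\kappa/\chi)^\beta$ keys serves at most a $4^{-n}$ fraction of the queries.*

*Proof.* Part (b) follows by applying (a) to $D\cup(-D)$ and using Lemma 1(b). The factor $2\le4^\beta$ is absorbed into $c$. Taking $c\le1/8$ makes the pool empty when $\kappa<64\chi^2$.

For (a), let $M=|D|\ge1$. If $k=1$, the covered measure is at most $M\delta^n$, so $b=4$ works. If $k>n$, then (2) puts every covered query within $\sqrt{2\delta}$ of $D$. The measure is then at most $M(2\delta)^{n/2}$, so $b=32$ works.

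Assume $2\le k\le n$. Use the scales for $\tau=b\delta\le1$, with $b\ge2$ chosen below. Then $M\le\sigma^{-n}$ and $\sqrt{2\delta}\le R_0$.

*Step 1: discard crowded queries.* Define
$$w(x,v)=\frac{\delta}{|x-v|+\sqrt{2\delta}},\qquad U(x,R)=\sum_{v\in D,\ |v-x|\le R}w(x,v).$$
By (4) and integration by parts,
$$\int U(q,R)\,d\nu(q)\le M\delta\Big(R^{n-1}+\int_0^Rt^{n-2}dt\Big)\le2M\delta R^{n-1}.$$
Call $q$ *typical* if $U(q,3R_i)\le(16k)^nM\delta(3R_i)^{n-1}$ for all $1\le i<k$. By Markov's inequality, the other queries have measure at most $2k(16k)^{-n}\le8^{-n}$.

If $q$ is typical and $|v_1-q|\le\sqrt{2\delta}$, then $w(v_1,v)\le2w(q,v)$ for every $v$. Also, points within $2R_i$ of $v_1$ are within $3R_i$ of $q$. Hence
$$U(v_1,2R_i)\le(48k)^nM\delta R_i^{n-1}\qquad(1\le i<k). \tag{8}$$

*Step 2: truncate the combination.* Let a typical $q$ be covered by distinct points $v_1,\dots,v_l$, ordered by increasing $\phi_i=|v_i-q|$. By (2), $\phi_1\le\sqrt{2\delta}$, so $v_1$ satisfies (8).

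Let $j\ge1$ be the first index such that $j=l$ or $\phi_{j+1}>R_j$. Put $\ell_i=|v_i-v_1|\le2\phi_i$. Then $\ell_i\le2R_{i-1}$ for $2\le i\le j$, while
$$\sum_{i>j}\lambda_i\ell_i\le\frac2{R_j}\sum_{i>j}\lambda_i\phi_i^2\le\frac{4\delta}{R_j}.$$
Since $R_j\le1$, the query lies within $\rho_j:=5\delta/R_j$ of
$$v_1+\sum_{i=2}^j\lambda_i(v_i-v_1).$$

*Step 3: bound the contribution of one tuple.* By (2), $\lambda_i\ell_i^2\le8\delta$, and so $\lambda_i\ell_i\le\sqrt{8\delta}$. Together these give
$$\lambda_i\ell_i\le12\,w(v_1,v_i).$$
Thus $q$ is within $\rho_j$ of a parallelotope determined by $(v_1,\dots,v_j)$ alone, with side lengths $12w(v_1,v_i)$.

For $2\le i\le j$ we have $\ell_i+\sqrt{2\delta}\le3R_j$, so $\rho_j\le15w(v_1,v_i)$. By (5), the tuple accounts for measure at most
$$(2k)^n\,27^{j-1}\rho_j^{\,n-j+1}\prod_{i=2}^jw(v_1,v_i).$$

*Step 4: sum over tuples.* There are at most $M$ choices of $v_1$ satisfying (8). For each, sum over $v_i$ within $2R_{i-1}$ of $v_1$. With $C_0=10k(27\cdot48k)^{k-1}$, the total for index $j$ is at most
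$$C_0^n\,M\Big(\frac\delta{R_j}\Big)^{n-j+1}\prod_{i=1}^{j-1}\big(M\delta R_i^{n-1}\big)\le\Big(\frac{C_0}b\Big)^n.$$
The inequality follows from (7), because $M\le\sigma^{-n}$ and $\delta=\tau/b$ appears to total power $n$.

Take $b=8kC_0$. Summing over $j$ and adding the discarded queries gives at most $2\cdot8^{-n}\le4^{-n}$. $\square$

Below this pool size, any rejection mechanism that accepts only certified prompts must answer zero-shot on at least a $1-4^{-n}$ fraction of queries.

**Extension to Low-rank Heads.** Suppose $W_V$ is not injective, and queries are uniform on the unit sphere of a subspace $\mathcal U$ of the row space of $T$, with $\dim\mathcal U\ge2$. Define $\chi$ using the nonzero singular values. Then (3) holds for the compression of $A$ to the row space. Compressing further to $\mathcal U$ preserves $q^\top Aq$ and does not increase $\|A\Pi\|$. So Theorem 1 holds with $d=\dim\mathcal U$. The same is true of Theorem 2 below, with keys taken in $\mathcal U$.

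## 4 WRC: Method Design

The lower bound suggests placing demonstration $j+1$ at distance about $R_j$ from the query. Our method, **W**idening **R**esidual **C**ancellation (WRC), does this. We first describe it in $\mathbb R^n$, with the query at the origin. Write $\mathbb B(r)$ for the centered ball of radius $r$, and put $r_j=\tau/R_j$. Note that $r_1=\omega_0=\sigma$ and $r_k=\tau$.

Suppose $k\le n$. Pick $x_1$ from the *target* $Q_0=2\sigma e'+\mathbb B(\sigma)$, where $e'$ is any unit vector. For $j=1,\dots,k-1$, proceed as follows.

1. Let $m_j$ be the component of $x_1$ orthogonal to $\operatorname{span}(x_2,\dots,x_j)$. This is the current residual.
2. Put $e=m_j/|m_j|$ and $V=\operatorname{span}(x_1,\dots,x_j)$. Choose a unit vector $e'\perp V$.
3. Pick any pool point $x_{j+1}$ in the target
$$Q_j=-2R_je+2\omega_je'+\big(V\cap\mathbb B(R_j)\big)+\big(V^\perp\cap\mathbb B(\omega_j)\big).$$

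Finally, define $m_k$ in the same way and write $m_k=x_1+\sum_{i\ge2}\eta_ix_i$. Normalize $(1,\eta_2,\dots,\eta_k)$ to weights $\lambda_i$ with sum $1$.

If $k>n$, use $n+1$ fixed targets instead. They are the balls of radius $\sqrt\tau/(2n)$ around the vertices of a centered regular simplex of circumradius $\sqrt\tau$.

**Lemma 2.** *Let $\tau$ be sufficiently small in terms of $\min\{k,d\}$. For any picks from the targets, WRC yields convex weights with*
$$\Big|\sum_i\lambda_ix_i\Big|+\sum_i\lambda_i|x_i|^2\le C\tau. \tag{9}$$
*Each target has volume at least $c\,\tau^\beta\operatorname{vol}\mathbb B(1)$ and lies in $\mathbb B(C\tau^c)$. The constants $c,C>0$ depend only on $\min\{k,d\}$.*

*Proof.* Suppose $k>n$. The simplex has inradius $\sqrt\tau/n$, so in every direction some pick has a positive coordinate. Hence the origin is in the convex hull of the picks, and all claims follow.

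Suppose $k\le n$. Implied constants below depend only on $k$. We have
$$2P_k=\prod_{i=0}^{k-1}\frac{2n-i}{n-i}\le\binom{2k}k\le4^k,$$
so $g\ge\tau^{-4^{-k}}$. Also $P_{j+1}\ge2P_j$ and $\omega_j\le R_j$. Thus $Q_j\subset\mathbb B(5R_j)\subset\mathbb B(5g^{-1/2})$. A product of unit balls in complementary orthogonal subspaces contains the unit ball, so (6) gives the volume bound.

Let $\tilde x_{j+1}$ be the component of $x_{j+1}$ orthogonal to $\operatorname{span}(x_2,\dots,x_j)$, and let $\hat x_{j+1}$ be its direction. By the definition of $Q_j$,
$$\tilde x_{j+1}=-\alpha e+y,\qquad R_j\le\alpha\le3R_j,\qquad y\perp V,\qquad\omega_j\le|y|\le3\omega_j.$$
In particular $|\tilde x_{j+1}|\asymp R_j$. Starting from $|m_1|\asymp r_1$, induction gives
$$|m_{j+1}|=|m_j|\frac{|y|}{|\tilde x_{j+1}|}\asymp r_{j+1},\qquad-\langle x_1,\hat x_{j+1}\rangle=|m_j|\frac{\alpha}{|\tilde x_{j+1}|}\asymp r_j.$$
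So the residuals are nonzero, and the procedure is well defined.

For $2\le i\le k$, the vector $\hat x_i$ is orthogonal to $m_k$ and to $x_2,\dots,x_{i-1}$. Hence
$$\eta_i|\tilde x_i|=-\langle x_1,\hat x_i\rangle-\sum_{l>i}\eta_l\langle x_l,\hat x_i\rangle.$$
We show by downward induction that $\eta_i$ is positive and $\eta_i\asymp r_{i-1}/R_{i-1}$. The first term on the right is positive and of order $r_{i-1}$. By the induction hypothesis, the sum is $O(r_i)=O(r_{i-1}/g)$. For small $\tau$, $g$ is large enough that the first term dominates.

It follows that $\eta_i|x_i|^2=O(r_{i-1}R_{i-1})=O(\tau)$. Also $|x_1|^2\le9\tau$ and $|m_k|=O(\tau)$. The normalizing sum is at least $1$, which proves (9). $\square$

**Theorem 2.** *Let $0<\delta\le1$ and $0<\zeta<1$.*

*(a) For any fixed $q$, a set of $M\ge(C/\delta)^\beta\log(2/\zeta)$ independent uniform points of $S^n$ $\delta$-covers $q$ with probability at least $1-\zeta$. Here $C$ depends only on $\min\{k,d\}$.*

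*(b) Some set of at most $C_d\,\delta^{-\beta}$ points of $S^n$ $\delta$-covers every $q$. Here $C_d$ depends only on $d$.*

*With $\delta=1/(5\chi\sqrt\kappa)$, these pools serve the covered queries by weighted prompts.*

*Proof.* (a) Parametrize the hemisphere around $q$ by $F(x)=\sqrt{1-|x|^2}\,q+x$, for $x\in q^\perp$ with $|x|<1$. Then $|\sum_i\lambda_iF(x_i)-q|$ is at most the left side of (9). Take $\tau$ to be a sufficiently small constant multiple of $\delta$.

The map $F$ does not decrease area, and $S^n$ has area at most $\pi n\operatorname{vol}\mathbb B(1)$. So the image of each target has measure at least $c\tau^\beta/(\pi n)$.

Split the pool into $l=\min\{k,d\}$ batches and use a fresh batch for each target. A target depends only on earlier batches, so the failure probability is at most
$$l\exp\Big(-\lfloor M/l\rfloor\frac{c\tau^\beta}{\pi n}\Big).$$
Since $\beta\ge n/2$, the factor $n$ and all constants can be absorbed into $C^\beta$.

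(b) Suppose $k\le n$, and put $c_1=1/(2n^{3/2})$. For each $0\le j<k$ and each set $J$ of $j$ coordinates, form the rectangular lattice with spacing $c_1R_j$ in $J$ and spacing $c_1\omega_j$ outside $J$. By (6), the union of these lattices has $O_d(\tau^{-\beta})$ points in the unit ball.

This union meets every translate of every possible target $Q_j$. To see this, choose $J$ to index a minor of largest absolute value in a basis matrix of $V$, taking $V=\{0\}$ for $j=0$. By Cramer's rule, the $J$-coordinates of a vector in $V$ can be prescribed freely, and every other coordinate is bounded by the sum of their absolute values.

Starting from the center of the target, a move within $V$ of length at most $R_j/2$ therefore puts the $J$-coordinates on the lattice. Rounding the other coordinates moves the point by at most $\omega_j/2$. The result is still in the target. For $k>n$, one cubic lattice of spacing $c_1\sqrt\tau/2$ meets all translated targets.

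Lift the lattice points in the unit ball to each of the $2d$ coordinate hemispheres. Every $q$ has height at least $1/\sqrt d$ in one of them. Run WRC in that chart, with the targets translated to the projection of $q$. If $\tau$ is small in terms of $d$, the lifting map has first and second derivatives $O_d(1)$ on a ball containing all the targets. Taylor's formula and (9) give error $O_d(\tau)$, which is at most $\delta$ for a suitable $\tau\asymp_d\delta$.

The last assertion is Lemma 1(a). $\square$

Theorems 1(a) and 2(b) together give the geometric law.

**Corollary 1.** *Fix $n,k\ge1$. As $\delta\to0$, the least number of points of $S^n$ whose $k$-point convex hulls come within $\delta$ of every point of $S^n$ is $\Theta(\delta^{-\beta})$.*

For example, $M$ points on the ordinary sphere $S^2$ approximate it with best error of order $M^{-1/2}$. Their chords achieve $M^{-5/6}$, and their triangles achieve $M^{-1}$.

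The weights can also be realized by repetition. The inequality in Lemma 1(a) is strict, so rational weights suffice, and certification is unchanged when $A$ is rescaled. Theorem 2 therefore holds for the unweighted prompts of Liu et al. if $k$ counts *distinct* demonstrations. The repeated prompt may be long.

## 5 Comparison with Independent Selection

We run no experiments, and compare selection rules by the pool sizes they provably need. In this section $d$, $k$ and $\chi$ are fixed and $\kappa\to\infty$.

### 5.1 The Original Condition

Theorem 2 of Liu et al. accepts $k$ keys, of any lengths, when
$$\frac k\kappa\|G\|>\sum_{i=1}^k|q-z_i|\,\big(|Tz_i|+\mu C_1\big).$$
Here $\mu$ is their Lipschitz constant, and $C_1$ depends on the query. Their proof shows that the $i$th summand is at least $\|G-Tz_iz_i^\top\|$.

Some key must therefore satisfy $\|qq^\top-z_iz_i^\top\|<\chi/\kappa$. Projecting orthogonally to $z_i$ shows that the sine of its angle with $q$ is below $\chi/\kappa$. By (4), accepting half of the queries requires $M=\Omega(\kappa^n)$, for every pool and every $k$.

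### 5.2 Ranking by Individual Scores

Because their condition is additive, Liu et al. suggest choosing the demonstrations independently. We allow any measurable score $f(q,z)$, which may also depend on $T$, $\kappa$ and $M$. The $K$ best keys form a shortlist, with ties broken by index. The rule *succeeds* if the shortlist serves $q$. It is thus granted the best subset and the best weights after ranking. LMS3 prefers small values of
$$Sim\cdot Stab=|q-z|\,|Tz|.$$

**Theorem 3.** *Fix $k\le d$, $K\ge k$ and a query. Let the pool consist of $M$ independent uniform unit keys.*

*(a) For every score, success with probability at least $1/2$ requires $M=\Omega(\kappa^{n/2-(k-1)/4})$. If $K\ge k\log(4k)$, some score attains this order.*

*(b) For the LMS3 score and $k\le n$, the required pool size is $\Theta(\kappa^{n/2})$, as for $k=1$.*

*Proof.* Let $\delta\asymp\kappa^{-1/2}$ be as in Lemma 1(b). Take the convex combination given by that lemma, and let $v_1$ have the largest coefficient, so $\lambda_1\ge1/k$. Then $v_1$ is within $k\delta$ of
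$$q-\sum_{i\ge2}\frac{\lambda_i}{\lambda_1}(v_i-q).$$
By (2), the $i$th summand has length at most $s_i=\min\{|v_i-q|,k\sqrt{2\delta}\}$. Given the other keys, (5) therefore confines the heaviest key, allowing for both signs, to a set of measure
$$O\Big(\delta^n\prod_{i\ge2}(1+s_i/\delta)\Big). \tag{10}$$

(a) There are $M$ choices for the index of the heaviest key. If that key is shortlisted, the other selected keys are among the best $K-1$ of the pool with that key removed. This list is independent of the removed key, and it has at most $K^{k-1}$ subsets of size less than $k$. By (10), the success probability is
$$O\big(MK^{k-1}\delta^{\,n-(k-1)/2}\big),$$
which proves the lower bound.

For attainment, let $\tau$ be a small constant multiple of $\kappa^{-1/2}$. Fix a $(k-1)$-dimensional subspace $V\subset q^\perp$. In $V$, take the balls of radius $\sqrt\tau/(2k)$ around the $k$ vertices of a centered regular simplex of circumradius $\sqrt\tau$. For $k=1$, take the origin. Form the product of each with the ball of radius $\tau$ in $q^\perp\cap V^\perp$, and lift by $F$.

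This gives $k$ disjoint regions of equal measure $\Omega(\tau^{n-(k-1)/2})$. As in Lemma 2, one point from each region admits weights satisfying (9), and hence gives a certified prompt.

Use the indicator of their union as the score. If the expected number of keys in the union is at least $8K$, Chebyshev's inequality gives at least $K$ such keys with probability at least $3/4$. The first $K$ of them miss some region with probability at most $ke^{-K/k}\le1/4$. So the rule succeeds with probability at least $1/2$.

(b) For a large constant $C$, the cap of radius $CM^{-1/n}$ around $q$ is either the whole sphere or contains at least $8K$ keys in expectation. Up to a common scaling, the score is within a factor $\chi$ of the distance to $q$. Hence, with probability at least $3/4$, the whole shortlist lies within $R=\chi CM^{-1/n}$ of $q$. By Lemma 1(a), $M=O(\kappa^{n/2})$ suffices.

Conversely, put $\theta=\delta M^{1/n}$. By (4) and (10), the expected number of subsets within distance $R$ that support a certified prompt is at most
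$$\sum_{j=1}^kM(MR^n)^{j-1}\,O\big(\delta^n(1+R/\delta)^{j-1}\big)=O\big(\theta^n(1+1/\theta)^{k-1}\big).$$
Since $k\le n$, this tends to zero with $\theta$. Success with probability $1/2$ requires it to be at least $1/4$. So $\theta=\Omega(1)$, that is, $M=\Omega(\kappa^{n/2})$. $\square$

| Rule | Pool | Exponent of $\kappa$ | $d=9$, $k=2$ | $d=9$, $k=4$ |
|---|---|---|---|---|
| Condition of Liu et al. | any | $\ge n$ | $\ge8$ | $\ge8$ |
| LMS3 ranking, best weights | random | $n/2$ | $4$ | $4$ |
| Best individual score, best weights | random | $n/2-(k-1)/4$ | $3.75$ | $3.25$ |
| **WRC (optimal)** | random or designed | $n/(4(1-p))$ | $2.61$ | $2.08$ |

*Table 1: Growth of the pool size needed for success probability $1/2$, for $k\le n$.*

The optimal exponent exceeds $n/4$ by $np/(4(1-p))\le n2^{-k-1}$. For the best individual score, the excess is $(d-k)/4$. This gives the comparison of $\lceil\log_2d\rceil$ with $d-2$ demonstrations stated in the introduction.

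## 6 Conclusion and Future Work

We determined how far certificates based on the Hessian's condition number can be improved in the model of Liu et al., for uniform queries and weighted prompts. The exponent of the required pool size falls from at least $n$ to exactly $n/(4(1-p))$. On random pools with $2\le k\le n$, no bounded shortlist formed from individual scores reaches it.

The results concern first-order influence under linear attention, and our constants are not optimized. An uncertified prompt may still help for the actual Hessian, so the lower bound does not constrain selectors that compute that Hessian. For prompts without weights or repetitions, Theorem 1 applies, but we do not claim that it is tight. Natural next steps are signed weights, for which second-order errors can also cancel, and softmax attention, where the model itself sets the weights.
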